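\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\Prob{{\mathbb P}}
\newcommand\E{{\mathbb E}}
\newcommand\V{{\rm Var}}
\newcommand\cov{{\rm Cov}}
\newcommand\ind{{\bf 1}}
\newcommand\ii{{\rm i}}
\newcommand\ee{{\rm e}}
\newcommand\convlaw{\buildrel {\rm D} \over \longrightarrow }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Rates of Convergence and Phase Changes for the\\ Average Jaccard Index of Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Guo and Hu proved that the average Jaccard index of the Erd\H{o}s--R\'enyi graph $G(n,p)$ is asymptotically normal when $np\to\infty$ and $n^2(1-p)\to\infty$. We show that this index, standardized by its mean and standard deviation, is asymptotically normal if and only if $n^3p^2\to\infty$ and $n^2(1-p)\to\infty$. Its Kolmogorov distance from the normal law is $O([n^2p(1-p)\min(1,np)]^{-1/2})$. Both results extend to graphs with independent edges whose edge and non-edge probabilities are within constant factors of $p$ and $1-p$.

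For $G(n,p)$ we also find the asymptotic variance and the Poisson limits at both thresholds. Within the normal range, the rate is of exact order if $np\to0$, or if $np\to\infty$ and $p$ stays away from $(1+\sqrt{33})/8$. For fixed $p$ we prove a one-term Edgeworth expansion, whose correction term vanishes at that single density.
\end{abstract}

\section{Introduction}

The overlap of two finite sets is often measured by dividing the number of elements in both by the number of elements in at least one. This ratio, the {\em Jaccard index}, goes back to a study of alpine flora~\cite{jaccard} and is now a routine statistic for binary data (see, e.g., \cite{chung}). Applied to the neighborhoods of two vertices of a network, it gives a similarity score that is used in link prediction~\cite{liben}. The average $J_n$ of these scores over all vertex pairs summarizes a network on $n$ vertices. To interpret an observed value of $J_n$, one needs its distribution under a random graph model.

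The closest earlier work is that of Feng, Guo and Hu~\cite{fgh}. They proved that in $G(n,p)$,
\begin{align}\label{old}
\frac{n(2-p)^2}{\sqrt{8p(1-p)}}\Big(J_n-\frac p{2-p}\Big)
\end{align}
converges in distribution to a standard normal variable if $np\to\infty$ and $n^2(1-p)\to\infty$. Their proof replaces each denominator by its mean, which reduces $J_n$ to counts of edges and of paths of length two. This replacement is no longer accurate when the mean degree is bounded. We are not aware of a later result on $J_n$ that widens the range of $p$ or gives a rate of convergence.

In this paper we do both. Theorem~\ref{main} shows that the standardized index is asymptotically normal exactly when
\begin{align}\label{vn}
v_n=n^2p(1-p)\min(1,np)
\end{align}
tends to infinity, and it bounds the Kolmogorov distance by $Cv_n^{-1/2}$. The lower threshold for normality is therefore $p=n^{-3/2}$. The theorem allows unequal edge probabilities, provided that they and their complements are comparable to $p$ and $1-p$. For $G(n,p)$, Theorem~\ref{phases} gives the limit laws with explicit normalizations, and Theorem~\ref{exact} shows that the rate is attained in the normal range when $np\to0$, and when $np\to\infty$ with $p$ away from one exceptional value. For fixed $p$ it also gives the exact constant. We do not prove a matching lower bound when $np$ has a finite positive limit.

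Questions of this kind have a long history for subgraph counts. The range of normality was found in~\cite{rucinski}, and rates were obtained in~\cite{bkr,krt,rollin,ps,er,ertz}. Our rate is the one known for the number of paths of length two. General central limit theorems at bounded mean degree appear in~\cite{cao,sw}. Degree-based indices of inhomogeneous graphs are treated in~\cite{yuan}, and phase changes for a distance between Laplacians in~\cite{fth}.

Our proof derives a differential equation for the characteristic function. This is Tikhomirov's method~\cite{tikh}, which R\"ollin~\cite{rollin} adapted to triangle counts. We obtain the equation by applying the covariance identity of discrete Malliavin calculus (see~\cite{krt,ertz}) twice. Iterating such an identity, and using the third cumulant to prove lower bounds, are ideas from the Gaussian work of Nourdin and Peccati~\cite{np09,np10}. For large frequencies we condition on most of the edges, in the spirit of Gilmer and Kopparty~\cite{gk}.

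The following notation is used below. We write $[n]=\{1,\dots,n\}$, $x\vee y=\max(x,y)$ and $x\wedge y=\min(x,y)$, and we set
\[
N=\binom n2,\qquad q=1-p,\qquad \mu=\frac p{2-p},\qquad \lambda=np,\qquad \Lambda=1\vee\lambda .
\]
The variable $Z$ is standard normal, with distribution function $\Phi$ and density $\varphi$. The $L^k$ norm is $\|\cdot\|_k$, and $\convlaw$ means convergence in distribution. For complex variables, $\V[U]=\E|U-\E U|^2$ and $\cov(U,V)=\E[UV]-\E U\,\E V$. The positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on the constant $\alpha$ in \eqref{A}, and $C_k$ may also depend on $k$. We always take $n$ sufficiently large in terms of $\alpha$.

Section 2 concerns a single vertex pair. It gives covariances in the sparse regime and bounds the effect of changing up to three edges. Section 3 states and proves the three theorems on the average.

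\section{Jaccard index of a vertex pair}

Let ${\cal E}$ be the set of the $N$ unordered pairs from $[n]$. We consider a random graph with independent edge indicators $I_e$, $e\in{\cal E}$, where $\Prob(I_e=1)=p_e$. For a fixed pair $\{i,j\}$ and $k\ne i,j$, we call $\{ik,jk\}$ its {\em column} $k$. Put
\[
s_k=I_{ik}I_{jk},\qquad t_k=I_{ik}\vee I_{jk},\qquad S_{ij}=\sum_{k\ne i,j}s_k,\qquad T_{ij}=\sum_{k\neq i,j}t_k .
\]
The Jaccard index is $J_{ij}=S_{ij}/T_{ij}$ if $T_{ij}>0$, and is a prescribed number $\theta$ otherwise. We assume that, for some $p=p(n)\in(0,1)$ and a constant $\alpha\ge1$,
\begin{align}\label{A}
\frac p\alpha\le p_e\le\alpha p,\qquad \frac q\alpha\le 1-p_e\le\alpha q\quad(e\in{\cal E}),\qquad 0\le\theta\le p .
\end{align}
This includes stochastic block models with given labels whose connection probabilities are of the same order and bounded away from 1. Whenever we speak of $G(n,p)$, we take $p_e=p$ and $\theta=\mu$, as in~\cite{fgh}.

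\subsection{Variance and covariances}

In $G(n,p)$, the conditional law of $S_{12}$ given $T_{12}$ is ${\rm Bin}(T_{12},\mu)$. As observed in~\cite[Section 2.1]{fgh}, this gives
\begin{align}\label{pairvar}
\E[J_{12}]=\mu,\qquad \V[J_{12}]=\mu(1-\mu)\E\big[T_{12}^{-1}\ind(T_{12}>0)\big].
\end{align}
To describe the covariances, let $X,Y$ be independent ${\rm Poi}(\nu)$ variables. Reading a ratio with zero denominator as 0, define
\begin{gather*}
b_1=\E\Big[\frac1{X+Y}\Big],\qquad b_2=\E\Big[\Big(\E\Big[\frac{X-Y}{X+Y}\Big|X\Big]\Big)^2\Big],\\
b_3=\Big(\E\Big[\frac{X+Y}{(X+Y+1)(X+Y+2)}\Big]\Big)^2 .
\end{gather*}

\begin{proposition}\label{propcov}
In $G(n,p)$, if $np\to\nu\in(0,\infty)$, then
\[
\frac{\V[J_{12}]}p\to\frac{b_1}2,\qquad \frac{\cov(J_{12},J_{13})}{p^2}\to\frac{b_2}4,\qquad \frac{\cov(J_{12},J_{34})}{p^3}\to b_3 .
\]
\end{proposition}

\begin{proof}
The first limit follows from \eqref{pairvar}, since $T_{12}\convlaw X+Y$.

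Given $I_{23}$ and $(I_{1k})_{k\ge4}$, the indices $J_{12}$ and $J_{13}$ are independent and identically distributed. Their covariance is thus $\E[g^2]$, where $g$ is the conditional mean of $J_{12}-\mu$. Let $D=\sum_{k\ge4}I_{1k}$. From
\[
J_{12}\le\mu+I_{13}+\frac1{1\vee D}\sum_{k\ge4}I_{1k}I_{2k}
\]
we get $|g|\le3p$. On the event $\{I_{23}=0,D=d\}$, with $B\sim{\rm Bin}(n-2-d,p)$, we have $g=dp\,\E[(d+B)^{-1}]-\mu$ if $d\ge1$, and $g=-\mu\Prob(B>0)$ if $d=0$. In both cases $g/p\to\frac12\E[(d-Y)/(d+Y)]$ for fixed $d$. Since $D\convlaw X$ and $\Prob(I_{23}=1)\to0$, the second limit follows.

The indices $J_{12}$ and $J_{34}$ are independent given $I_{13},I_{14},I_{23},I_{24}$. Suppose these four indicators contribute $(s,t)$ to the numerator and denominator of one of the indices. The conditional mean of that index minus $\mu$ is 0 if $t=0$. Otherwise it is $(s-\mu t)r_t$, where $r_t=\E[(t+B')^{-1}]$ and $B'\sim{\rm Bin}(n-4,p(2-p))$. There are four configurations each of one edge, two adjacent edges, and three edges, and all the others contribute $O(p^4)$. Hence
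\begin{align*}
\cov(J_{12},J_{34})&=4pq^3\mu^2r_1^2-8p^2q^2\mu(1-\mu)r_1r_2+4p^3q(1-2\mu)^2r_2^2+O(p^4)\\
&=p^3(2r_2-r_1)^2+O(p^4).
\end{align*}
As $B'\convlaw X+Y$, we have $(2r_2-r_1)^2\to b_3$.
\end{proof}

\subsection{Edge differences}

For a function $U$ of the graph, let $\Delta_eU$ be its value with $I_e=1$ minus its value with $I_e=0$. Note that $\Delta_eJ_{ij}=0$ unless $e$ lies in a column of $\{i,j\}$. The next bound holds for every graph.

\begin{proposition}\label{propdiff}
Let $e_1,\dots,e_r$, with $1\le r\le3$, be distinct pairs lying in columns of $\{i,j\}$, and let $\ell$ be the number of columns they meet. Let $\chi$ be the number of these columns in which each of the two pairs is an edge of the graph or is one of $e_1,\dots,e_r$. Then
\[
|\Delta_{e_1}\cdots\Delta_{e_r}J_{ij}|\le\frac C{(1+T_{ij})^{\ell}}\Big(\chi+\frac{S_{ij}}{1+T_{ij}}+p\Big).
\]
\end{proposition}

\begin{proof}
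Let ${\cal C}$ be the set of columns met, and let $S,T$ be the sums of $s_k,t_k$ over $k\notin{\cal C}$. Then
\[
J_{ij}=\frac S{T+\sum_{l\in{\cal C}}t_l}+\sum_{k\in{\cal C}}\frac{s_k}{1+T+\sum_{l\in{\cal C}\setminus\{k\}}t_l}+\theta\ind(T=0)\prod_{l\in{\cal C}}(1-t_l),
\]
where the first term is 0 if $S=0$. On a function that depends on column $l$ only through $t_l$, the differences in that column act as $0$ or $\pm1$ times the difference in $t_l$. The differences in column $k$ turn $s_k$ into the indicator that this column is counted by $\chi$. For $x\ge1$, the $m$th forward difference of $1/x$ is at most $m!/x^{m+1}$ in absolute value. The three terms therefore contribute at most
\[
\frac{\ell!\,S}{(1\vee T)^{\ell+1}},\qquad \frac{(\ell-1)!\,\chi}{(1+T)^\ell},\qquad p\ind(T=0).
\]
It remains to use $S\le S_{ij}$ and $1+T_{ij}\le5(1\vee T)$.
\end{proof}

\section{Average Jaccard index}

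We now turn to $J_n=N^{-1}\sum_{i<j}J_{ij}$. Write
\[
W=N(J_n-\E J_n),\qquad\sigma^2=\E[W^2],\qquad\kappa=\E[W^3],\qquad \rho_n=\sup_{x}\big|\Prob(W\le\sigma x)-\Phi(x)\big|,
\]
and recall $v_n$ from \eqref{vn}.

\subsection{Normal approximation}

The main result of the paper is the following.

\begin{theorem}\label{main}
Assume \eqref{A}. There are positive constants $c,C,n_0$, depending only on $\alpha$, such that for $n\ge n_0$,
\[
cv_n\le\sigma^2\le Cv_n\qquad\mbox{and}\qquad \rho_n\le\frac C{\sqrt{v_n}} .
\]
Moreover, $(J_n-\E J_n)/\sqrt{\V[J_n]}\convlaw Z$ if and only if $n^3p^2\to\infty$ and $n^2(1-p)\to\infty$.
\end{theorem}

The two conditions say that the expected numbers of paths of length two and of non-edges both diverge. The bound is of order $1/n$ for fixed $p$, and of order $n^{-1/2}$ when $np$ is constant. The proof needs four lemmas and some standard facts about functions of independent indicators (see, e.g., \cite[Section 2]{ertz}), which we recall first.

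Put $w_e=p_e(1-p_e)$, so that $\alpha^{-2}pq\le w_e\le\alpha^2pq$. For $A\subset{\cal E}$, put $w_A=\prod_{e\in A}w_e$ and $\Delta_A=\prod_{e\in A}\Delta_e$. The orthogonal expansion $U=\sum_A\E[\Delta_AU]\prod_{e\in A}(I_e-p_e)$ gives
\begin{align}\label{poincare}
\V[U]=\sum_{A\ne\emptyset}w_A|\E\Delta_AU|^2\le\sum_ew_e\E|\Delta_eU|^2 .
\end{align}
Let ${\cal R}$ delete the constant term of this expansion and divide the term indexed by $A\neq\emptyset$ by $|A|$. For $u\in[0,1]$, let $P_u$ multiply the term indexed by $A$ by $u^{|A|}$. Equivalently, $P_u$ averages over resampling each indicator independently with probability $1-u$. Thus ${\cal K}=\int_0^1P_u\,du$ is a positive operator and a contraction on every $L^k$. Comparing coefficients yields
\begin{align}\label{mehler}
\Delta_A{\cal R}U=\int_0^1u^{|A|-1}P_u\Delta_AU\,du\qquad(A\ne\emptyset).
\end{align}

Let $\nabla_eU=(1-2I_e)\Delta_eU$ be the change in $U$ when $I_e$ is flipped. These operators commute, and they satisfy $\nabla_e\nabla_e=-2\nabla_e$ and
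\begin{align}\label{product}
\nabla_e(UV)=U\nabla_eV+V\nabla_eU+\nabla_eU\,\nabla_eV .
\end{align}
The orthogonal expansion and \eqref{mehler} give, respectively,
\begin{align}
\cov(U,V)&=\sum_ew_e\E[\nabla_eU\,\nabla_e{\cal R}V],\label{covid}\\
|\nabla_{e_1}\cdots\nabla_{e_r}{\cal R}U|&\le{\cal K}|\nabla_{e_1}\cdots\nabla_{e_r}U|\qquad(r\ge1).\label{Rbound}
\end{align}

For a vertex $a$, let $d_a$ be its degree and $L_a=\sum_{j\ne a}S_{aj}$ the number of paths of length two starting at $a$. Define
\[
\tau_a=\frac1{1+d_a},\qquad \eta_a=\lambda\tau_a+\frac{d_a}\Lambda+\frac{L_a}{\Lambda^2},\qquad\eta_e=\eta_a+\eta_b\quad\mbox{for }e=ab .
\]

\begin{lemma}\label{lemdiff}
For every integer $k\ge1$ we have $\E[\eta_a^k]\le C_k(1\wedge\lambda)$. For $r\in\{2,3\}$ and distinct $e_1,\dots,e_r$,
\begin{align}
|\Delta_{e_1}W|&\le C\eta_{e_1}(1+\eta_{e_1})^2,\label{d1}\\
|\Delta_{e_1}\cdots\Delta_{e_r}W|&\le\frac C\Lambda\sum_{l=1}^r(1+\eta_{e_l})^4,\label{d2}\\
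p^{r-1}\sum_{e_2,\dots,e_r}|\Delta_{e_1}\cdots\Delta_{e_r}W|&\le C(1\wedge\lambda)(1+\eta_{e_1})^5,\label{d3}
\end{align}
where the last sum is over choices that keep $e_1,\dots,e_r$ distinct.
\end{lemma}

\begin{proof}
The $j$th factorial moment of $d_a$ is at most $(\alpha\lambda)^j$, so $\E[d_a^k]\le C_k\lambda\Lambda^{k-1}$. Conditioning on the edges at $a$ and using Minkowski's inequality gives $\E[L_a^k]\le\E[d_a^k]\max_b\E[d_b^k]$. Since $\E[x^{d_a}]\le\ee^{-(1-x)\E d_a}$ on $[0,1]$,
\begin{align}\label{inverse}
\E[\tau_a^k]\le\E\Big[\frac{k!}{(d_a+1)\cdots(d_a+k)}\Big]=k\int_0^1(1-x)^{k-1}\E[x^{d_a}]\,dx\le\frac{k!}{(\E d_a)^k}\le\frac{C_k}{\lambda^k}.
\end{align}
Together with $\tau_a\le1$, these estimates prove the moment bound.

In the rest of the proof we apply Proposition~\ref{propdiff} with the inequalities
\[
\frac1{1+T_{aj}}\le2\tau_a,\qquad\tau_a\le\frac{1+\eta_a}\Lambda,\qquad\lambda\tau_a\le(1\wedge\lambda)(1+\eta_a).
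\]
If $e_1=ab$, only the indices $J_{aj}$ and $J_{bj}$ with $j\ne a,b$ depend on $I_{e_1}$. By symmetry it suffices to treat $J_{aj}$ in \eqref{d1} and \eqref{d3}. The sum $\sum_j|\Delta_{e_1}J_{aj}|$ is at most a constant times
\begin{align}\label{rowsum}
\sum_{j\ne a,b}\tau_a(I_{jb}+\tau_aS_{aj}+p)\le\tau_a(d_b+\tau_aL_a+\lambda)\le C\eta_{e_1}(1+\eta_{e_1})^2,
\end{align}
which proves \eqref{d1}.

For \eqref{d3}, fix $j$ as well. There are $O(n^{r-2})$ choices of $e_2,\dots,e_r$ with $\ell=r-1$, and each contributes at most $C\tau_a^{r-1}$. The other relevant choices have $\ell=r$, and there are $O(n^{r-1})$ of them. For these, column $b$ contributes $I_{jb}$ to $\chi$. The column of $e_l$, $l\ge2$, contributes only if its other pair is an edge, which leaves at most $2T_{aj}$ possibilities for $e_l$. This factor is absorbed by one power of $(1+T_{aj})^{-1}$. Hence
\[
\sum_{e_2,\dots,e_r}|\Delta_{e_1}\cdots\Delta_{e_r}J_{aj}|\le Cn^{r-1}\tau_a^r(I_{jb}+\tau_aS_{aj}+p)+Cn^{r-2}\tau_a^{r-1}.
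\]
Sum over $j$ and multiply by $p^{r-1}$. By \eqref{rowsum}, the result is at most $C(\lambda\tau_a)^{r-1}(1+\eta_{e_1})^3$, and \eqref{d3} follows.

For \eqref{d2}, let ${\cal V}$ be the set of endpoints of $e_1,\dots,e_r$. Only indices $J_{aj}$ with $a\in{\cal V}$ contribute. At most 15 of them have $j\in{\cal V}$, and each of these contributes at most $C\tau_a$. If $j\notin{\cal V}$, a nonzero contribution requires every $e_l$ to contain $a$, so that $\ell=r\ge2$ and $\chi\le\sum_{k\in{\cal V}}I_{jk}$. These indices contribute at most
\[
C\tau_a^2\Big(\sum_{k\in{\cal V}}d_k+\tau_aL_a+\lambda\Big)
\]
in total for each $a$. Both expressions are bounded by the right side of \eqref{d2}.
\end{proof}

It will be useful to separate the pairs with zero denominator. Write
\begin{align}\label{MQ}
NJ_n=M+\theta Q,\qquad M=\sum_{i<j}J_{ij}\ind(T_{ij}>0),\qquad Q=\sum_{i<j}\ind(T_{ij}=0).
\end{align}
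Since $|\Delta_eQ|\le2n$, it follows from \eqref{poincare} that
\begin{align}\label{Qbound}
|\theta\Delta_eQ|\le2\lambda,\qquad\mbox{and}\qquad\V[\theta Q]\le C\lambda v_n\quad\mbox{if }\lambda\le1 .
\end{align}

\begin{lemma}\label{lemvar}
We have $cv_n\le\sigma^2\le Cv_n$.
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{poincare} and Lemma~\ref{lemdiff}. For the lower bound we use three ranges of $\lambda$, separated by a small constant $c_0$ and a large constant $C_0$.

Let $\lambda\ge C_0$. For a pair with $(S_{ij},T_{ij})=(S,T)$ and $T\ge2$, deleting one edge at a time gives
\[
\sum_eI_e\Delta_eJ_{ij}=\frac{2S}T-\frac{(T-S)S}{T(T-1)}\ge\frac ST .
\]
For $(S,T)=(1,1)$, $(0,1)$ and $(0,0)$, the sum is $2$, $-\theta$ and $0$, respectively. So it is always at least $J_{ij}\ind(T>0)-p\ind(T=1)$. By independence and Jensen's inequality,
\[
\E[J_{ij}\ind(T>0)]=\sum_{k\ne i,j}p_{ik}p_{jk}\E\Big[\frac1{1+T-t_k}\Big]\ge\frac{(n-2)p^2}{\alpha^2(1+2\alpha\lambda)}\ge cp .
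\]
Also $\Prob(T=1)\le\Prob(d_i\le2)\le C/\lambda$ by \eqref{inverse}. For $C_0$ large, we conclude that $\sum_ep_e\E[\Delta_eW]\ge cNp$. The Cauchy--Schwarz inequality gives $\sum_e(\E\Delta_eW)^2\ge cN$, and the terms with $|A|=1$ in \eqref{poincare} give $\sigma^2\ge cNpq$.

Let $\lambda\le c_0$, and take distinct pairs $e=ab$ and $f=ac$. With probability at least $1-3\alpha\lambda$ the vertices $a,b,c$ are isolated. On this event $\Delta_e\Delta_fM=1$, so $\Delta_e\Delta_fW\ge1-4\lambda$ by \eqref{Qbound}. By \eqref{d2} and the Cauchy--Schwarz inequality, the complementary event contributes $O(\sqrt\lambda)$ to the mean. Thus $\E[\Delta_e\Delta_fW]\ge1/2$ if $c_0$ is small. The terms with $|A|=2$ in \eqref{poincare} give $\sigma^2\ge cn^3p^2$.

Finally let $c_0\le\lambda\le C_0$, and condition on the vertex sets of the connected components. This determines $Q$, because $T_{ij}=0$ exactly when $\{i,j\}$ is a union of components. The graphs on these sets are conditionally independent, and $M$ is the sum of their contributions. A component with four vertices is a star with conditional probability at least $c$, and a path with conditional probability at least $c$. A star contributes 3 and a path contributes 1. The expected number of components with four vertices is at least
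\[
\binom n4(p/\alpha)^3(1-\alpha p)^{4n}\ge cn.
\]
The law of total variance gives $\sigma^2\ge cn$, and $v_n\le C_0n$ in this range.
\end{proof}

The next lemma controls sums of products of differences. Consider arrays of random variables with each index running over ${\cal E}$. In the following definitions the constants must be uniform in all parameters except $\alpha$.
\begin{itemize}
\item An array $(\xi_e)$ is {\em admissible} if $\sum_ew_e\E|\xi_e|^k\le C_kv_n$ for every integer $k\ge2$.
\item The {\em marginal} of $A(e_1,\dots,e_r)$ at one of its indices is the sum of $|A|$ over the other indices, each weighted by $w$. The array is {\em summable} if all $r$ marginals are admissible.
\item The array is {\em moderate} if $|A(e_1,\dots,e_r)|\le C+\sum_l|\xi_{e_l}|$ for some admissible $\xi$.
\end{itemize}
All three properties are preserved by sums and by the map $A\mapsto{\cal K}|A|$. Summability is preserved by weighted summation over one of several indices. Since $|xy|\le|x|^2+|y|^2$, products of admissible arrays in the same index are admissible, and products of moderate arrays are moderate.

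\begin{lemma}\label{lemarray}
Let $A$ be summable. Then $AB$ is summable if either
\begin{itemize}
\item[(i)] $B$ is summable and has exactly one index in common with $A$; or
\item[(ii)] $B$ is moderate and all its indices are indices of $A$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (ii) follows by applying (i) to arrays with one index. For (i), let $e$ be the common index, and let $m'_e$ and $\xi_e$ be the marginals of $A$ and $B$ at $e$. The marginal of $AB$ at $e$ is $m'_e\xi_e$, which is admissible.

By symmetry, it remains to consider another index $f$ of $A$. Let $a(e,f)$ be the weighted sum of $|A|$ over its remaining indices, and let $m_f=\sum_ew_ea(e,f)$. The marginal of $AB$ at $f$ is $u_f=\sum_ew_ea(e,f)\xi_e$. H\"older's inequality gives
\[
u_f^k\le\sum_ew_ea(e,f)m_f^{k-1}\xi_e^k\le\sum_ew_ea(e,f)\big(m_f^{2k-1}+\xi_e^{2k-1}\big).
\]
Therefore
\[
\sum_fw_fu_f^k\le\sum_fw_fm_f^{2k}+\sum_ew_em'_e\xi_e^{2k-1}\le\sum_ew_e\big(m_e^{2k}+(m'_e)^{2k}+\xi_e^{2k}\big),
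\]
and the expectation of the right side is at most $C_kv_n$.
\end{proof}

Put $x_e=\nabla_eW$, $y_e=\nabla_e{\cal R}W$ and $H_0=\sum_ew_ex_ey_e$. Since $\nabla_e(W^2)=2Wx_e+x_e^2$, identity \eqref{covid} gives
\begin{align}\label{moments}
\sigma^2=\E[H_0],\qquad\kappa=2\cov(W,H_0)+\sum_ew_e\E[x_e^2y_e].
\end{align}

\begin{lemma}\label{lemcf}
We have $\V[H_0]\le Cv_n$ and $|\kappa|\le Cv_n$. There is $\delta_0>0$, depending only on $\alpha$, such that
\[
\Big|\E[\ee^{\ii sW}]-\ee^{-\sigma^2s^2/2}\Big(1-\frac{\ii\kappa s^3}6\Big)\Big|\le\frac{C|s|}\sigma\qquad(|s|\le\delta_0).
\]
\end{lemma}

\begin{proof}
For $|s|\le1$, let $h(x)=\int_0^x\ee^{\ii su}du$ and define
\[
h_e=h(x_e),\qquad H_1=\sum_ew_eh_ey_e,\qquad z_e=\nabla_e{\cal R}H_1,\qquad H_2=\sum_ew_eh_ez_e .
\]
We first show that $z$ is admissible and that
\begin{align}\label{Hvar}
\V[H_1]+\V[H_2]\le Cv_n,\qquad\V[H_1-H_0]\le Cs^2v_n .
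\end{align}

By Lemma~\ref{lemdiff}, the arrays $x_e$, $\nabla_fx_e$ and $\nabla_g\nabla_fx_e$ are summable and moderate. Here entries with repeated indices reduce to lower orders, since $\nabla_e\nabla_e=-2\nabla_e$ and $w_e\le1$. By \eqref{Rbound}, the same is true with $y_e$ in place of $x_e$. It is also true with $h_e$ in place of $x_e$, by Lemma~\ref{lemarray}, because $|h'|\le1$ and $|h''|\le1$ imply
\[
|h_e|\le|x_e|,\qquad|\nabla_fh_e|\le|\nabla_fx_e|,\qquad|\nabla_g\nabla_fh_e|\le|\nabla_g\nabla_fx_e|+|\nabla_fx_e||\nabla_gx_e| .
\]
Expand $\nabla_f(h_ey_e)$ and $\nabla_g\nabla_f(h_ey_e)$ by \eqref{product}. Each term is a product of two of these arrays whose index sets are nested or have only $e$ in common. Each term is therefore summable by Lemma~\ref{lemarray}. Summing over $e$ shows that $\nabla_fH_1$ and $\nabla_g\nabla_fH_1$ are summable, and by \eqref{Rbound} so are $z_f$ and $\nabla_gz_f$. Lemma~\ref{lemarray} now applies to each term of
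\[
\nabla_g(h_fz_f)=h_f\nabla_gz_f+z_f\nabla_gh_f+\nabla_gh_f\nabla_gz_f ,
\]
so $\nabla_gH_2$ is admissible. The first bound in \eqref{Hvar} follows from \eqref{poincare}.

For $s\ne0$, put $\widetilde h_e=(h_e-x_e)/s$. From $|h'(x)-1|\le|sx|$ we get
\[
|\widetilde h_e|\le x_e^2,\qquad|\nabla_f\widetilde h_e|\le(|x_e|+|\nabla_fx_e|)|\nabla_fx_e|.
\]
Hence $\nabla_f(\widetilde h_ey_e)$ is summable by \eqref{product} and Lemma~\ref{lemarray}, which gives the second bound in \eqref{Hvar}. Since $H_1=H_0$ at $s=0$, we also have $\V[H_0]\le Cv_n$, and then $|\kappa|\le Cv_n$ by \eqref{moments}.

Next we derive the differential equation. Let $\psi(s)=\E[\ee^{\ii sW}]$. Because $\nabla_e\ee^{\ii sW}=\ii s\,\ee^{\ii sW}h_e$, two applications of \eqref{covid} give
\begin{align*}
\psi'(s)=-s\E[\ee^{\ii sW}H_1]&=-s\,\psi(s)\E[H_1]-\ii s^2\E[\ee^{\ii sW}H_2]\\
&=-s\big(\E[H_1]+\ii s\E[H_2]\big)\psi(s)-\ii s^2\cov(\ee^{\ii sW},H_2).
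\end{align*}
By Taylor's formula, admissibility, \eqref{covid} and \eqref{Hvar},
\begin{align*}
\E[H_1]&=\sigma^2+\frac{\ii s}2\sum_ew_e\E[x_e^2y_e]+O(s^2v_n),\\
\E[H_2]&=\cov(W,H_1)+O(|s|v_n)=\cov(W,H_0)+O(|s|v_n).
\end{align*}
Set $\gamma=\kappa/\sigma^3=O(1/\sigma)$ and $\phi(t)=\psi(t/\sigma)$. Using \eqref{moments}, \eqref{Hvar} and Lemma~\ref{lemvar}, we obtain $\phi'=-a\phi+b$ on $[0,\sigma]$, where $a,b$ are continuous and
\[
a(t)=t+\frac{\ii\gamma t^2}2+O\Big(\frac{t^3}{\sigma^2}\Big),\qquad b(t)=O\Big(\frac{t^2}{\sigma^2}\Big).
\]

Choose $\delta_0\le1$ so that $|a(t)-t|\le t/2$ on $[0,\delta_0\sigma]$, and let $A(t)=\int_0^ta(u)\,du$. On this interval,
\[
|\phi(t)-\ee^{-A(t)}|=\Big|\int_0^t\ee^{A(u)-A(t)}b(u)\,du\Big|\le\frac C{\sigma^2}\int_0^tu^2\ee^{(u^2-t^2)/4}du\le\frac{Ct}{\sigma^2}.
\]
The number $\zeta=A(t)-t^2/2$ satisfies $|\zeta|\le(t^2/4)\wedge(Ct^3/\sigma)$ and $|\zeta-\ii\gamma t^3/6|\le Ct^4/\sigma^2$. Since $|\ee^{-\zeta}-1+\zeta|\le|\zeta|^2\ee^{|\zeta|}$,
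\[
\Big|\ee^{-A(t)}-\ee^{-t^2/2}\Big(1-\frac{\ii\gamma t^3}6\Big)\Big|\le\frac C{\sigma^2}(t^4+t^6)\ee^{-t^2/4}\le\frac{Ct}{\sigma^2}.
\]
Putting $t=\sigma s$ proves the lemma for $s\ge0$. Negative $s$ follow by conjugation.
\end{proof}

The theorem now follows by smoothing.

\begin{proof}[Proof of Theorem \ref{main}]
The variance bounds are Lemma~\ref{lemvar}. In bounding $\rho_n$ we may assume $\sigma\ge1$. Let $F$ be the distribution function of $W$, let $\gamma=\kappa/\sigma^3$, and put
\begin{align}\label{G}
G(x)=\Phi\Big(\frac x\sigma\Big)+\frac\gamma6\Big(1-\frac{x^2}{\sigma^2}\Big)\varphi\Big(\frac x\sigma\Big).
\end{align}
Then $\|G'\|_\infty\le C/\sigma$, and the Fourier--Stieltjes transform of $G$ is the approximating function in Lemma~\ref{lemcf}. Let $\omega_T$ be the Fej\'er probability density, whose characteristic function is $(1-|s|/T)\vee0$. Fourier inversion and Lemma~\ref{lemcf} give
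\begin{align}\label{low}
\|(F-G)*\omega_\delta\|_\infty\le\frac{C\delta}\sigma\qquad(0<\delta\le\delta_0).
\end{align}
The smoothing lemma \cite[Section XVI.3, Lemma 1]{feller} states that, for any distribution function $F_0$ and any $T>0$,
\begin{align}\label{smooth}
\|F_0-G\|_\infty\le2\|(F_0-G)*\omega_T\|_\infty+\frac{24\|G'\|_\infty}{\pi T}.
\end{align}
Taking $F_0=F$ and $T=\delta_0$ gives $\|F-G\|_\infty\le C/\sigma$. Since $|\gamma|\le C/\sigma$, we get $\rho_n\le Cv_n^{-1/2}$.

If $n^3p^2\to\infty$ and $n^2q\to\infty$, then $v_n\to\infty$, as one sees by treating $p\le1/2$ and $p>1/2$ separately. This proves sufficiency.

For necessity, suppose first that $n^2q$ is bounded along a subsequence. The graph is then complete with probability at least $(1-\alpha q)^N$, so $W/\sigma$ has an atom whose mass is bounded away from zero. Suppose instead that $n^3p^2$ is bounded along a subsequence. By Harris' inequality, the graph has no path of length two with probability at least $(1-\alpha^2p^2)^{n^3}$, which is bounded away from zero. On that event $M=0$. Moreover $\lambda\to0$, so $\theta(Q-\E Q)/\sigma\to0$ in probability by \eqref{Qbound}. By \eqref{MQ}, $W/\sigma$ lies in a deterministic interval of length $o(1)$ with probability bounded away from zero. In neither case can $\rho_n$ tend to zero.
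\end{proof}

\subsection{Asymptotic distribution}

For the rest of the paper the graph is $G(n,p)$, so that $\E J_n=\mu$.

\begin{theorem}\label{phases}
Let $J_n$ be the average Jaccard index of $G(n,p)$.
\begin{itemize}
\item[(i)] If $n^3p^2\to\nu\in[0,\infty)$, then $N(J_n-\mu)\convlaw{\rm Poi}(\nu/2)-\nu/2$.
\item[(ii)] If $n^3p^2\to\infty$ and $np\to0$, then $\sqrt{n/(2p^2)}\,(J_n-\mu)\convlaw Z$.
\item[(iii)] If $np\to\nu\in(0,\infty)$, then, with $b_1,b_2,b_3$ as in Section 2.1,
\[
\frac{n^{3/2}(J_n-\mu)}{\sqrt{\nu b_1+\nu^2b_2+\nu^3b_3}}\convlaw Z .
\]
\item[(iv)] If $np\to\infty$ and $n^2q\to\infty$, the Kolmogorov distance between \eqref{old} and $Z$ is
\[
O\Big(\frac1{n\sqrt{pq}}+\frac1{np}\Big).
\]
\item[(v)] If $n^2q\to\nu\in[0,\infty)$, then $N(1-J_n)\convlaw2\,{\rm Poi}(\nu/2)$.
\end{itemize}
\end{theorem}

Part (iv) is a quantitative form of \cite[Theorem 2]{fgh}. Its term $1/(np)$ comes only from replacing the standard deviation by the asymptotic value in \eqref{old}. We need one more lemma, whose statements about $\kappa$ will be used in Section 3.3. Write $\mu'=2/(2-p)^2$ and $\mu''=4/(2-p)^3$ for the derivatives of $\mu$ in $p$.

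\begin{lemma}\label{lemmom}
If $\lambda\to0$, then $\sigma^2\sim\kappa\sim n^3p^2/2$. If $\lambda\to\infty$, then
\[
\sigma^2=Npq(\mu')^2\Big(1+O\Big(\frac1\lambda\Big)\Big),\qquad\kappa=Npq(\mu')^3\Big(\frac{2+p-4p^2}{2-p}+o(1)\Big).
\]
\end{lemma}

\begin{proof}
Put $X_e=\Delta_eW$ and $Y_e=\Delta_e{\cal R}W={\cal K}X_e$. Neither depends on $I_e$. Then $H_0=pq\sum_eX_eY_e$, and \eqref{moments} becomes
\begin{align}\label{moments2}
\sigma^2=Npq\,\E[X_eY_e],\qquad\kappa=2\cov(W,H_0)+Npq(1-2p)\E[X_e^2Y_e].
\end{align}

Suppose $\lambda\to0$. By \eqref{d3} and \eqref{mehler}, the arrays $\lambda^{-1/2}\nabla_fX_e$ and $\lambda^{-1/2}\nabla_fY_e$ are summable, since $\lambda^{k/2}\le\lambda$ for $k\ge2$. By \eqref{product} and Lemma~\ref{lemarray}(ii), so is $\lambda^{-1/2}\nabla_f(X_eY_e)$. Hence $\V[H_0]\le C\lambda v_n$ and $\cov(W,H_0)=o(v_n)$.

Let $D\sim{\rm Bin}(2(n-2),p)$ be the number of edges sharing exactly one vertex with $e$. After $e$ is inserted, its component has at most two edges, except on an event of probability $O(\lambda^2)$. Outside that event $\Delta_eM=D$, so $|X_e-D|\le2\lambda$ by \eqref{Qbound}. Every positive integer moment of $|X_e|$ and of $D$ is $O(\lambda)$. The Cauchy--Schwarz inequality therefore gives $\E|X_e-D|^j=O(\lambda^{3/2})$ for $j=2,3$. Since ${\cal K}D=(D+\E D)/2$, H\"older's inequality yields, for $k=1,2$,
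\[
\E[X_e^kY_e]=\E[D^k\,{\cal K}D]+o(\lambda)=\lambda+o(\lambda).
\]
Substitution in \eqref{moments2} proves the first assertion.

Now suppose $\lambda\to\infty$. Combining \eqref{d2} and \eqref{d3}, and using symmetry in $e$ and $f$,
\begin{align}\label{second}
{\cal D}:=(pq)^2\sum_{e\ne f}\E[(\Delta_fX_e)^2]\le\frac{Cpq}\lambda\sum_e\E[(1+\eta_e)^9]\le\frac{Cv_n}\lambda .
\end{align}
Keep the function $W$ fixed, including the value $\theta=\mu$, and change the edge probability to $x$. The mean of $W$ becomes
\[
N\Big(\frac x{2-x}-\mu\Big)\big(1-(1-x)^{2n-4}\big).
\]
The mean is multilinear in the individual edge probabilities, so differentiating once and twice at $x=p$ gives
\begin{align}\label{russo}
\bar x:=\E[X_e]=\mu'(1-q^{2n-4}),\qquad pq\sum_{f\ne e}\E[\Delta_fX_e]=pq\mu''+o(1).
\end{align}
For the second identity we used $np\,q^{2n-4}\to0$.

The linear term in the orthogonal expansion of $W$ is $W_1=\bar x\sum_e(I_e-p)$, and $\V[W-W_1]\le{\cal D}$. This proves the formula for $\sigma^2$. Also $\E[Y_e]=\bar x$, and
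\[
\V[Y_e]\le\V[X_e]\le\frac{{\cal D}}{Npq}\to0
\]
by \eqref{poincare} and symmetry. As the fourth moments are bounded, $\E[X_e^2Y_e]=(\mu')^3+o(1)$.

Since $\V[H_0]\le Cv_n$, we have $\cov(W,H_0)=\cov(W_1,H_0)+o(v_n)$. By \eqref{covid} and \eqref{product},
\[
\cov(W_1,H_0)=\bar x(pq)^2\sum_{e\ne f}\E\big[X_e\Delta_fY_e+Y_e\Delta_fX_e+(1-2I_f)\Delta_fX_e\Delta_fY_e\big].
\]
By \eqref{mehler}, the last term contributes $O({\cal D})=o(v_n)$. By \eqref{d3} and \eqref{mehler}, the variables $pq\sum_f|\Delta_fX_e|$ and $pq\sum_f|\Delta_fY_e|$ are bounded in $L^2$. We may therefore replace the undifferenced factors $X_e,Y_e$ in the first two terms by $\bar x$, with total error $o(v_n)$. Finally, $\E[\Delta_fY_e]=\frac12\E[\Delta_fX_e]$ by \eqref{mehler}. Hence \eqref{russo} gives
\[
\cov(W,H_0)=\tfrac32N(pq)^2(\mu')^2\mu''+o(v_n).
\]
Insert this in \eqref{moments2} and note that $1-2p+3pq\mu''/\mu'=(2+p-4p^2)/(2-p)$.
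\end{proof}

\begin{proof}[Proof of Theorem \ref{phases}]
Parts (ii) and (iv) follow from Theorem~\ref{main} and Lemma~\ref{lemmom}, since $\sup_x|\Phi((1+\varepsilon)x)-\Phi(x)|=O(|\varepsilon|)$ as $\varepsilon\to0$. Part (iii) follows from Theorem~\ref{main}, Proposition~\ref{propcov} and the identity
\[
N\V[J_n]=\V[J_{12}]+2(n-2)\cov(J_{12},J_{13})+\binom{n-2}2\cov(J_{12},J_{34}).
\]

In (i), the expected number of connected subgraphs with three edges is $O(n^4p^3)=o(1)$. When there are none, $M$ is the number of paths of length two. That number converges in distribution to ${\rm Poi}(\nu/2)$. For $\nu>0$ this is the Poisson limit theorem for strictly balanced graphs \cite[Theorem 3.19]{jlr}, and for $\nu=0$ it follows from Markov's inequality. Now $W=M-\mu(N-Q)$. The term $\mu(N-Q)$ has mean $\mu N(1-q^{2n-4})\to\nu/2$, and its variance tends to zero by \eqref{Qbound}. This proves (i).

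In (v), the number of non-edges converges in distribution to ${\rm Poi}(\nu/2)$. With probability $1-O(n^3q^2)\to1$, no two non-edges share a vertex. In that case every $T_{ij}$ equals $n-2$, and each non-edge lowers exactly $2(n-2)$ of the numerators by one. Thus $N(1-J_n)$ is twice the number of non-edges.
\end{proof}

\subsection{Exact rate of convergence}

Let $p_*=(1+\sqrt{33})/8\approx0.843$, the root of $2+p-4p^2$ in $(0,1)$.

\begin{theorem}\label{exact}
Consider $G(n,p)$ with $n^3p^2\to\infty$ and $n^2q\to\infty$.
\begin{itemize}
\item[(i)] If $np\to0$, or if $np\to\infty$ and $\liminf|p-p_*|>0$, then $\rho_n$ is of exact order $v_n^{-1/2}$.
\item[(ii)] If $p\in(0,1)$ is fixed, then uniformly in $x$,
\[
\Prob\Big(\frac{J_n-\mu}{\sqrt{\V[J_n]}}\le x\Big)=\Phi(x)+\frac{2+p-4p^2}{3n(2-p)\sqrt{2pq}}(1-x^2)\varphi(x)+o\Big(\frac1n\Big).
\]
In particular,
\[
\lim_{n\to\infty}n\rho_n=\frac{|2+p-4p^2|}{6(2-p)\sqrt{\pi pq}} .
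\]
\end{itemize}
\end{theorem}

By (ii), $\rho_n=o(1/n)$ at $p=p_*$, so the exception in (i) is necessary. For fixed $p$ the leading part of $W$ is a multiple of the centered edge count, whose distribution function has jumps of order $1/n$. The work in (ii) is to show that the fluctuations of the degrees smooth out these jumps.

\begin{proof}
Let $F$, $G$ and $\gamma$ be as in the proof of Theorem~\ref{main}. Convolution with a probability density does not increase the supremum norm. Applying \eqref{low} with $\delta=\sigma^{-1/2}$ and evaluating at 0, we obtain
\[
\rho_n\ge\frac{|\gamma|}6\Big|\int(1-x^2)\varphi(x)\omega_{\sqrt\sigma}(x)\,dx\Big|-\frac C{\sigma^{3/2}}=\frac{|\gamma|}{6\sqrt{2\pi}}+o\Big(\frac1\sigma\Big).
\]
Under the assumptions of (i), $\sigma|\gamma|=|\kappa|/\sigma^2$ is bounded away from zero by Lemma~\ref{lemmom}. With Theorem~\ref{main}, this proves (i).

For (ii), constants may depend on $p$. By \eqref{G} and Lemma~\ref{lemmom}, it suffices to prove $\|F-G\|_\infty=o(1/n)$. The limit of $n\rho_n$ then follows from $\sup_x|(1-x^2)\varphi(x)|=(2\pi)^{-1/2}$.

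We begin with sharper estimates of the second differences. Put $\beta=2/(np(2-p)^3)$. We claim that for every $k\ge2$,
\begin{align}\label{fine}
\begin{split}
\|\Delta_e\Delta_fW\|_k&\le C_kn^{-2}\quad\ \ \mbox{if }|e\cap f|=0,\\
\|\Delta_e\Delta_fW-\beta\|_k&\le C_kn^{-3/2}\quad\mbox{if }|e\cap f|=1 .
\end{split}
\end{align}
If $e$ and $f$ are disjoint, only four indices depend on both, and each has $\ell=2$. The first bound thus follows from Proposition~\ref{propdiff} and \eqref{inverse}.

If $e=ab$ and $f=ac$, the indices involved are $J_{bc}$ and $J_{aj}$ with $j\ne a,b,c$. For each of them, let $S,T$ be the sums over the columns not met by $e,f$. When $T>0$,
\begin{align*}
\Delta_e\Delta_fJ_{bc}&=\frac1{T+1}+\frac S{T(T+1)},\\
\Delta_e\Delta_fJ_{aj}&=\frac{2S\,\ind(I_{jb}+I_{jc}=0)}{T(T+1)(T+2)}-\frac{\ind(I_{jb}+I_{jc}=1)}{(T+1)(T+2)} .
\end{align*}
Let $u=p(2-p)$. The variables $S-np^2$ and $T-nu$ are $O(\sqrt n)$ in $L^k$, and $\Prob(T<nu/2)$ is exponentially small. So we may replace $S$ by $np^2$, and each of $T,T+1,T+2$ by $nu$, with total error $O(n^{-3/2})$ in $L^k$. The indicators in the second line are independent for different $j$, so replacing them by their means costs another $O(n^{-3/2})$. What remains is, up to $O(n^{-2})$,
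\[
\frac1n\Big(\frac{1+\mu}u+\frac{2\mu q^2-2pq}{u^2}\Big)=\beta .
\]
This proves \eqref{fine}.

Next we approximate $W$ by a variable that is conditionally a sum of independent terms. For ${\cal M}\subset{\cal E}$, expose the indicators in ${\cal M}$ one at a time, after all the others. The martingale increment of a real variable $U$ at $e$ is $I_e-p$ times a conditional expectation of $\Delta_eU$. The inequalities of Burkholder and Minkowski therefore give, for $k\ge2$,
\begin{align}\label{burk}
\big\|U-\E[U\mid I_f,\ f\notin{\cal M}]\big\|_k^2\le C_k\sum_{e\in{\cal M}}\|\Delta_eU\|_k^2 .
\end{align}
From now on let ${\cal M}$ be the set of pairs inside $[m]$, where $m=4\lfloor n^{3/5}\rfloor$, and let ${\cal F}$ be generated by the other indicators. For $a\in[m]$ put $D_a=\sum_{j>m}(I_{aj}-p)$. With $\bar x$ from \eqref{russo}, define
\[
\zeta_{ab}=\bar x+\beta(D_a+D_b),\qquad\widetilde W=\E[W\mid{\cal F}]+\sum_{e\in{\cal M}}(I_e-p)\zeta_e .
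\]
For $e\in{\cal M}$, the variable $\Delta_e(W-\widetilde W)=\Delta_eW-\zeta_e$ has mean zero. Apply \eqref{burk} to it with ${\cal E}$ in place of ${\cal M}$. Separate the pairs $f$ that are disjoint from $e$, adjacent to $e$ and in ${\cal M}$, or adjacent to $e$ and outside ${\cal M}$. By \eqref{fine},
\[
\|\Delta_eW-\zeta_e\|_k^2\le C_k\big(n^2\cdot n^{-4}+m\cdot n^{-2}+n\cdot n^{-3}\big)\le C_k\frac m{n^2}.
\]
Since $\E[W-\widetilde W\mid{\cal F}]=0$, another use of \eqref{burk} gives $\|W-\widetilde W\|_k^2\le C_km^3/n^2=O(n^{-1/5})$. Let $\varepsilon=n^{-1/20}$, and let $\widetilde F$ be the distribution function of $\widetilde W$. Markov's inequality with $k=40$ yields
\begin{align}\label{sandwich}
F(x-\varepsilon)-Cn^{-2}\le\widetilde F(x)\le F(x+\varepsilon)+Cn^{-2}\qquad\mbox{for all }x.
\end{align}

Fix $0<\delta\le\delta_0/2$ and $T\ge1$. We now bound the characteristic function of $\widetilde W$ for $\delta\le|s|\le T$. By conditional independence,
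\[
\big|\E[\ee^{\ii s\widetilde W}\mid{\cal F}]\big|=\prod_{e\in{\cal M}}|q+p\ee^{\ii s\zeta_e}|\le\exp\Big\{-2pq\sum_{e\in{\cal M}}\sin^2\frac{s\zeta_e}2\Big\}.
\]
Call an odd $b<m/2$ {\em good} if $\sqrt n\le|D_b-D_{b+1}|\le2\sqrt n$. These $m/4$ events are independent, and each has probability at least $c$ by the central limit theorem. Hence there are at least $cm$ good $b$, except with probability at most $\ee^{-cm}$.

Let $b$ be good and $m/2<a\le m$. Since $\sin^2x+\sin^2y\ge\frac12\sin^2(x-y)$, for $n$ large in terms of $T$ and $p$ we have
\[
\sin^2\frac{s\zeta_{ab}}2+\sin^2\frac{s\zeta_{a,b+1}}2\ge\frac12\sin^2\frac{s\beta(D_b-D_{b+1})}2\ge\frac{c\delta^2}n .
\]
Different choices of $(a,b)$ use different pairs of ${\cal M}$. Consequently,
\begin{align}\label{high}
\sup_{\delta\le|s|\le T}\big|\E[\ee^{\ii s\widetilde W}]\big|\le\ee^{-cm}+\ee^{-c\delta^2m^2/n}=o\Big(\frac1n\Big).
\end{align}
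The transform of $G$ is also $o(1/n)$ on this set, because $\sigma$ is of order $n$.

It remains to combine the two frequency ranges. Convolve \eqref{sandwich} with $\omega_\delta$ and with $\omega_{2\delta}$. By \eqref{low} and $\|G'\|_\infty\le C/n$, the kernel $\Omega=2\omega_{2\delta}-\omega_\delta$ satisfies
\[
\|(\widetilde F-G)*\Omega\|_\infty\le\frac{C(\delta+\varepsilon)}n+\frac C{n^2}.
\]
The Fourier transform of $\Omega$ takes values in $[0,1]$ and equals 1 on $[-\delta,\delta]$. The difference between $(\widetilde F-G)*\omega_T$ and $(\widetilde F-G)*\Omega*\omega_T$ thus involves only frequencies $\delta\le|s|\le T$. It is uniformly $o(1/n)$ by \eqref{high} and Fourier inversion. Now \eqref{smooth} gives
\[
\limsup_{n\to\infty}n\|\widetilde F-G\|_\infty\le C\Big(\delta+\frac1T\Big),
\]
with $C$ independent of $\delta$ and $T$. Letting $\delta\to0$ and $T\to\infty$ shows that $\|\widetilde F-G\|_\infty=o(1/n)$. Finally, \eqref{sandwich} and $\|G'\|_\infty\le C/n$ give $\|F-G\|_\infty=o(1/n)$, as required.
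\end{proof}

\begin{thebibliography}{99}

\bibitem{bkr}
{\sc Barbour, A. D., Karo\'nski, M. and Ruci\'nski, A.} (1989). A central limit theorem for decomposable random variables with applications to random graphs. {\em Journal of Combinatorial Theory, Series B} {\bf 47}, 125--145.

\bibitem{cao}
{\sc Cao, S.} (2021). Central limit theorems for combinatorial optimization problems on sparse Erd\H{o}s--R\'enyi graphs. {\em The Annals of Applied Probability} {\bf 31}, 1687--1723.

\bibitem{chung}
{\sc Chung, N. C., Miasojedow, B., Startek, M. and Gambin, A.} (2019). Jaccard/Tanimoto similarity test and estimation methods for biological presence-absence data. {\em BMC Bioinformatics} {\bf 20}(15), 1--11.

\bibitem{er}
{\sc Eichelsbacher, P. and Redno\ss, B.} (2021). Kolmogorov bounds for decomposable random variables and subgraph counting by the Stein--Tikhomirov method. arXiv:2107.03775.

\bibitem{ertz}
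{\sc Eichelsbacher, P., Redno\ss, B., Th\"ale, C. and Zheng, G.} (2021). A simplified second-order Gaussian Poincar\'e inequality in discrete setting with applications. arXiv:2108.05216.

\bibitem{feller}
{\sc Feller, W.} (1971). {\em An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd Edition. New York: Wiley.

\bibitem{fgh}
{\sc Feng, Q., Guo, S. and Hu, Z.} (2024). Average Jaccard index of random graphs. {\em Journal of Applied Probability}; arXiv:2311.09804.

\bibitem{fth}
{\sc Feng, Q., Tang, Z. and Hu, Z.} (2026). Limit laws for the distance to Fr\'echet means of random graphs. arXiv:2603.28212.

\bibitem{gk}
{\sc Gilmer, J. and Kopparty, S.} (2016). A local central limit theorem for triangles in a random graph. {\em Random Structures and Algorithms} {\bf 48}, 732--750.

\bibitem{jaccard}
{\sc Jaccard, P.} (1901). Distribution de la flore alpine dans le bassin des Dranses et dans quelques r\'egions voisines. {\em Bulletin de la Soci\'et\'e Vaudoise des Sciences Naturelles} {\bf 37}, 241--272.

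\bibitem{jlr}
{\sc Janson, S., \L uczak, T. and Ruci\'nski, A.} (2000). {\em Random Graphs.} New York: Wiley.

\bibitem{krt}
{\sc Krokowski, K., Reichenbachs, A. and Th\"ale, C.} (2017). Discrete Malliavin--Stein method: Berry--Esseen bounds for random graphs and percolation. {\em The Annals of Probability} {\bf 45}, 1071--1109.

\bibitem{liben}
{\sc Liben-Nowell, D. and Kleinberg, J.} (2007). The link-prediction problem for social networks. {\em Journal of the American Society for Information Science and Technology} {\bf 58}, 1019--1031.

\bibitem{np09}
{\sc Nourdin, I. and Peccati, G.} (2009). Stein's method and exact Berry--Esseen asymptotics for functionals of Gaussian fields. {\em The Annals of Probability} {\bf 37}, 2231--2261.

\bibitem{np10}
{\sc Nourdin, I. and Peccati, G.} (2010). Cumulants on the Wiener space. {\em Journal of Functional Analysis} {\bf 258}, 3775--3791.

\bibitem{ps}
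{\sc Privault, N. and Serafin, G.} (2018). Normal approximation for sums of discrete $U$-statistics -- application to Kolmogorov bounds in random subgraph counting. arXiv:1806.05339.

\bibitem{rollin}
{\sc R\"ollin, A.} (2017). Kolmogorov bounds for the normal approximation of the number of triangles in the Erd\H{o}s--R\'enyi random graph. arXiv:1704.00410.

\bibitem{rucinski}
{\sc Ruci\'nski, A.} (1988). When are small subgraphs of a random graph normally distributed? {\em Probability Theory and Related Fields} {\bf 78}, 1--10.

\bibitem{sw}
{\sc Sturm, A. and Wemheuer, M.} (2024). A central limit theorem for functions on weighted sparse inhomogeneous random graphs. arXiv:2404.12740.

\bibitem{tikh}
{\sc Tikhomirov, A. N.} (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. {\em Theory of Probability and Its Applications} {\bf 25}, 790--809.

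\bibitem{yuan}
{\sc Yuan, M.} (2024). Asymptotic distribution of degree-based topological indices. {\em MATCH Communications in Mathematical and in Computer Chemistry} {\bf 91}, 135--196.

\end{thebibliography}
\end{document}
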